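# An Exact Threshold for the Validity of the Stopping Criterion of Decomposition Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for support vector machines are stopped when the largest violation of the optimality condition is small. Lin proved that this gap tends to zero if every working set contains a maximal violating pair, bounded variables are selected in gradient order, and the iterates converge to an optimum. We remove the last assumption and find an exact threshold for relaxing the other two. Suppose that each working set contains $r$ pairs whose violation is at least $\theta$ times the largest one, any number of free variables, and at most $u$ and $v$ variables taken out of order from the two kinds of bounds. The gap tends to zero for every continuously differentiable convex objective and every such selection if and only if
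$$v\sum_{a=1}^{\lfloor 1/\theta\rfloor}\Big(\frac{r+u}{r+v}\Big)^a<r .$$
For $\theta>1/2$ this reads $uv<r^2$. When the inequality holds, the gap converges linearly for every positive semidefinite kernel, and the method stops after polynomially many iterations. When it fails, there is a problem with a positive definite kernel on which the method never stops.

**Keywords**

Decomposition methods, support vector machines (SVM), stopping criteria, working set selection, finite termination

## I. Introduction

Training a support vector machine (SVM) on $l$ examples with labels $y_i=\pm1$ and a positive semidefinite kernel matrix $K$ amounts to solving
$$\begin{aligned}\min_\alpha\quad&\tfrac12\alpha^TQ\alpha-e^T\alpha\\ \text{subject to}\quad&0\le\alpha_i\le C,\ i=1,\dots,l,\qquad y^T\alpha=0,\end{aligned}\tag{1}$$
where $Q_{ij}=y_iy_jK_{ij}$ and $e=(1,\dots,1)^T$. In the variables $x_i=y_i\alpha_i$ the objective is $\frac12x^TKx-y^Tx$, and (1) is an instance of
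$$\begin{aligned}\min_x\quad&f(x)\\ \text{subject to}\quad&\underline x_i\le x_i\le\overline x_i,\ i=1,\dots,l,\qquad e^Tx=\Sigma .\end{aligned}\tag{2}$$
Throughout, $f$ is convex and continuously differentiable on $R^l$, and $-\infty<\underline x_i<\overline x_i<\infty$. The terms "lower bound" and "upper bound" refer to $x$. A variable at neither bound is *free*.

At a feasible, non-optimal point $x^k$, a decomposition method selects a working set $B_k$. It takes as $x^{k+1}$ any solution of the sub-problem in which the variables outside $B_k$ are fixed. We call the resulting sequence a *run*.

Write $g=\nabla f(x)$, and let
$$U=\{i: x_i<\overline x_i\},\qquad D=\{i: x_i>\underline x_i\}$$
be the variables that can move up and down. The Karush-Kuhn-Tucker (KKT) condition says that the *gap*
$$\Gamma(x)=\max\Big(0,\ \max_{j\in D}g_j-\min_{i\in U}g_i\Big)$$
is zero, where $\Gamma=0$ if $U$ or $D$ is empty. In the notation of [10], $\Gamma$ is the positive part of $m(\alpha)-M(\alpha)$. The usual stopping criterion is
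$$\Gamma(x^k)\le\epsilon .\tag{3}$$
Since $\Gamma$ is discontinuous, convergence of the iterates does not by itself ensure that (3) is ever met.

Lin [10, Theorem II.1] proved that $\Gamma(x^k)\to0$ under three hypotheses:

- each working set contains a pair attaining the gap;
- a variable at a bound is selected only together with all variables ranked before it;
- $\{x^k\}$ converges to an optimal solution.

For the selection of $SVM^{light}$ [7], he replaced the third hypothesis by the assumption of [9] that all principal sub-matrices of $Q$, up to the size of the working set, are positive definite. He left open whether more flexible selections can be allowed. The question has practical interest, because implementations often fill the working set with cached or recently used variables [4], [15].

Flexible selections are well understood for working sets of size two. Keerthi and Gilbert [8] proved finite termination for arbitrary $\epsilon$-violating pairs; see also [16]. Chen, Fan, and Lin [1] proved $\Gamma(x^k)\to0$ on (1) for a class of rules that includes all constant-factor violating pairs, such as those of the second order rule [3].

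For larger working sets, the later results known to us change the criterion or the method. Takahashi and Nishi [17] prove finite termination for very general selections, but they treat variables near a bound as bounded, so their criterion is weaker than (3). Palagi and Sciandrone [12] add a proximal term to the sub-problem. The rates in [6], [11] concern the objective value, for suitably designed or implemented selections. The underlying difficulty is that a step cut short by a bound may make arbitrarily little progress [13, Section 3.1].

We keep both the sub-problem and (3) unchanged. Section II describes working sets by four parameters, states exactly for which parameters (3) is valid, and proves sufficiency. Section III proves necessity. Section IV treats iteration bounds, shrinking, and several equality constraints.

The idea of counting bounded variables while the gradient is nearly constant comes from [8], [9], and the constant-factor condition comes from [1]. What we add is a weighted count that contracts the gap, and examples showing that this count is exact.

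## II. Main Results on the Stopping Criterion

We rank $U$ by increasing $g_i$ and $D$ by decreasing $g_i$. For a real number $c$, put
$$U_c=\{i\in U: g_i<c\},\qquad D_c=\{j\in D: g_j>c\}.$$
The numbers $c$ for which both sets are nonempty form an open interval $V$ of length $\Gamma$. For subsets of the real line, $|\cdot|$ denotes Lebesgue measure. The values of $f,g,V,\Gamma$ at $x^k$ are written $f_k,g^k,V_k,\Gamma_k$.

Let $B$ be a working set. An index $i\in B$ at its lower bound is *out of order* if $g_j<g_i$ for some $j\in U\setminus B$. An index $i\in B$ at its upper bound is out of order if $g_j>g_i$ for some $j\in D\setminus B$.

**Definition II.1** *Let $r\ge1$ and $u,v\ge0$ be integers, and let $0<\theta\le1$. A working set $B$ has type $(r,\theta,u,v)$ if there are sets $I\subset B\cap U$ and $J\subset B\cap D$, of at most $r$ elements each, and an open interval $W\subset V$ with $|W|\ge\theta\Gamma$, such that:*

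1. *For every $c\in W$, $|I\cap U_c|=\min(r,|U_c|)$ and $|J\cap D_c|=\min(r,|D_c|)$.*
2. *Among the out-of-order indices in $B\setminus(I\cup J)$, at most $u$ are at lower bounds and at most $v$ are at upper bounds.*

*A run has this type if all its working sets do.*

There are two simple ways to meet condition 1. First, $I$ and $J$ may be the first $r$ elements of $U$ and of $D$, or all elements if there are fewer. Then $W=V$ and $\theta=1$. Second, $I$ and $J$ may be any sets of $r$ elements with
$$\min_{j\in J}g_j-\max_{i\in I}g_i\ge\theta\Gamma .\tag{4}$$
Then $W=(\max_Ig_i,\min_Jg_j)$. The definition puts no limit on the size of $B$ or on its free variables.

Set
$$n=\lfloor1/\theta\rfloor,\qquad \mu=\frac{r+u}{r+v},\qquad S=\mu+\mu^2+\dots+\mu^n .$$

**Theorem II.2**

1. *If $vS<r$, then every infinite run of type $(r,\theta,u,v)$ on any problem (2) satisfies*
$$\lim_{k\to\infty}\Gamma_k=0,$$
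*and all its limit points are optimal.*
2. *If $vS\ge r$, then some problem (1) with a positive definite kernel matrix has an infinite run of type $(r,\theta,u,v)$ with $\inf_k\Gamma_k>0$. If moreover $uv\ge r^2$, then $Q$ can be taken to be the identity matrix, and the run can be chosen to converge to the optimal solution.*

Some special cases show the scope of the theorem.

- Conditions 2–4 of [10, Theorem II.1] imply type $(1,1,0,0)$. Thus that theorem holds without its convergence hypothesis, and [10, Theorem II.2] holds without its assumption on $Q$.
- If $uv=0$, then $vS<r$ for every $\theta$. This is clear for $v=0$, and for $u=0<v$ we have $S<\mu/(1-\mu)=r/v$. So either one of Lin's two ordering conditions may be dropped, and the maximal violating pair may at the same time be replaced by a constant-factor one.
- If $\theta>1/2$, the condition is $uv<r^2$. In particular, the first $r$ elements of $U$ and of $D$ may be joined by up to $t$ arbitrary variables whenever $t<r$. Section III shows that $t=r$ already fails.
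- If $u=v$, the condition is $u\lfloor1/\theta\rfloor<r$.

The rest of this section proves part 1. The KKT condition of the $k$th sub-problem gives a number $b_k$ such that, for $i\in B_k$,
$$g_i^{k+1}<b_k\ \Rightarrow\ x_i^{k+1}=\overline x_i,\qquad g_i^{k+1}>b_k\ \Rightarrow\ x_i^{k+1}=\underline x_i .\tag{5}$$
The first two lemmas hold for arbitrary working sets.

**Lemma II.3** *Every iteration satisfies*
$$f_k-f_{k+1}\ge(g^{k+1})^T(x^k-x^{k+1})=\sum_{i\in B_k}|g_i^{k+1}-b_k|\,|x_i^{k+1}-x_i^k| .\tag{6}$$
*In an infinite run, $f_k-f_{k+1}\to0$ and $g^{k+1}-g^k\to0$.*

*Proof:* The inequality in (6) is convexity. The equality follows from (5) and $e^T(x^k-x^{k+1})=0$. The feasible set is compact, so the nonincreasing sequence $\{f_k\}$ converges.

Let $(x,x')$ be any limit point of $\{(x^k,x^{k+1})\}$. By (6), $f(x)=f(x')$ and $\nabla f(x')^T(x-x')=0$. The convex function $z\mapsto f(z)-\nabla f(x')^Tz$ is minimized over $R^l$ at $x'$, and it has the same value at $x$. Hence $\nabla f(x)=\nabla f(x')$. Compactness and the continuity of $\nabla f$ give $g^{k+1}-g^k\to0$. ■

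**Lemma II.4** *Suppose that for every $i$ the numbers $g_i^k-c$ and $g_i^{k+1}-c$ are nonzero and have the same sign. If $c\notin V_k$, then $c\notin V_{k+1}$.*

*Proof:* Let $F=\{i:g_i^k<c\}$. If $b_k\ge c$, then (5) puts all of $B_k\cap F$ at upper bounds. If $b_k<c$, it puts all of $B_k\setminus F$ at lower bounds. Since $e^Tx$ is fixed, in both cases $\sum_{i\in F}x_i$ does not decrease and $\sum_{i\notin F}x_i$ does not increase.

At either iterate, $c\notin V$ means that the first sum equals $\sum_{i\in F}\overline x_i$ or the second equals $\sum_{i\notin F}\underline x_i$. Each of these properties therefore persists. ■

Next we introduce the weights that produce the threshold. Assume $vS<r$, and define
$$\tau=\frac{r-vS}{(r+v)S},\qquad T=\Big\lfloor\frac{l}{r\tau}\Big\rfloor+1,\qquad\rho=(1-\theta)\frac{n+1}{n}.\tag{7}$$
Then $\tau>0$. Also $0\le\rho<1$, because $\theta>1/(n+1)$.

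**Lemma II.5** *There are numbers $w_0>\dots>w_n=0$ and $0=z_0<\dots<z_n$, with $w_a+z_a\le1/r$, such that for $a=1,\dots,n$,*
$$rw_{a-1}-(r+v)w_a-uz_a=\tau=rz_a-(r+u)z_{a-1}-vw_{a-1}.\tag{8}$$

*Proof:* Put $t_0=0$ and $t_a=(\mu+\dots+\mu^a)/S$, and let
$$w_a=\frac{1-t_a}{r+v},\qquad z_a=\frac{t_a}{r+u}.$$
Only (8) needs checking. As $(r+v)w_a+(r+u)z_a=1$ for all $a$, both outer expressions in (8) equal $r(w_{a-1}+z_a)-1$. From $t_a=\mu(t_{a-1}+1/S)$ we get $w_{a-1}+z_a=(1+1/S)/(r+v)$, which gives (8). ■

The main lemma says that the gap contracts within $T$ iterations, unless the gradient or the objective changes appreciably. With $\omega=\min_i(\overline x_i-\underline x_i)$, define for $k\le k'$
$$\delta_{k,k'}=\max\Big(\max_{k\le j\le k'}\|g^j-g^k\|_\infty,\ \frac{f_k-f_{k'}}{\omega}\Big).$$

**Lemma II.6** *If $vS<r$, every run of type $(r,\theta,u,v)$ satisfies*
$$\Gamma_{k'}\le\Gamma_k+4l\,\delta_{k,k'}\qquad\text{for }k'\ge k,\tag{9}$$
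$$\Gamma_{k'}\le\rho\,\Gamma_k+8l\,\delta_{k,k'}\qquad\text{for }k'\ge k+T.\tag{10}$$

*Proof:* It suffices to prove both inequalities with $\delta_{k,k'}$ replaced by an arbitrary $\delta>\delta_{k,k'}$.

Call $c$ *clear* if $|c-g_i^k|\ge2\delta$ for all $i$. The clear numbers form a closed set whose complement has measure at most $4l\delta$. If $c$ is clear, then for $k\le j\le k'$ each difference $g_i^j-c$ keeps its sign and exceeds $\delta$ in absolute value. By Lemma II.4, the sets of clear numbers in $V_k,\dots,V_{k'}$ are nested and decreasing. Hence
$$\Gamma_j\le\Gamma_k+4l\delta,\qquad k\le j\le k',$$
which proves (9).

Now let $k'\ge k+T$, and suppose that $\Gamma_{k'}>\rho\Gamma_k+8l\delta$. Let $G$ be the set of clear numbers in $V_{k'}$. For $k\le j\le k'$ we have $G\subset V_j$ and
$$|G|>\rho\Gamma_k+4l\delta\ge\rho\Gamma_j .$$
For $a=1,\dots,n$, let $c_a$ be the least number with $|G\cap(-\infty,c_a]|=a|G|/(n+1)$. It is a limit of points of $G$, so it is clear. It has points of $G$ on both sides, so it lies in $V_{k'}$. Thus $c_a\in G$.

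Let $W_j$ be the interval of Definition II.1 at iteration $j$, where $k\le j<k'$. Then
$$|G\setminus W_j|\le(1-\theta)\Gamma_j=\frac{n}{n+1}\rho\Gamma_j<\frac n{n+1}|G| .$$
So $|G\cap W_j|>|G|/(n+1)$. Being an interval, $W_j$ must contain one of $c_1,\dots,c_n$.

Define the *band* of a real number $b$ as the number of $a$ with $c_a\le b$. The band of $g_i^j$ is the same for all $k\le j\le k'$, and we denote it by $\beta(i)$. With $U$ and $D$ taken at $x^j$, put
$$\Phi_j=\sum_{i\in U}w_{\beta(i)}+\sum_{i\in D}z_{\beta(i)},\qquad\text{so that }0\le\Phi_j\le l/r.$$
We will show that
$$\Phi_j-\Phi_{j+1}\ge\tau,\qquad k\le j<k'.\tag{11}$$
As $T\tau>l/r$, this is a contradiction, and (10) follows.

Fix $j$, and let $p$ be the band of $b_j$. The sets $U_c,D_c,I,J$ below are those at $x^j$. By (5), members of $B_j$ in bands below $p$ end the iteration at upper bounds, and those in bands above $p$ end it at lower bounds. We make three observations.

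(a) *An index that enters $U$ or $D$ has band $p$.* An index $i\in B_j$ in a band below $p$ does not enter $U$. If it entered $D$, it would move from its lower to its upper bound. Since $g_i^{j+1}<c_p-\delta\le b_j-\delta$, (6) would give $f_j-f_{j+1}\ge\delta\omega>f_k-f_{k'}$, which is impossible. Bands above $p$ are treated in the same way, using $g_i^{j+1}>c_{p+1}+\delta>b_j+\delta$.

(b) *If $a\le p$, then $U_{c_a}\not\subset B_j$. If $a>p$, then $D_{c_a}\not\subset B_j$.* If the first claim failed, every variable in a band below $a$ would be at its upper bound in $x^{j+1}$. This contradicts $c_a\in V_{j+1}$. The second claim is symmetric.

(c) *An index that enters $U$ or $D$ with positive weight is out of order at $x^j$.* Suppose that $i$ enters $D$ with weight $z_p>0$. Then $i$ was at its lower bound, $p\ge1$, and $g_i^j>c_p$. By (b), some index in $U\setminus B_j$ has gradient below $c_p$, so $i$ is out of order. If $i$ enters $U$ with weight $w_p>0$, then $p<n$, and we use $c_{p+1}$ instead.

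Choose $a$ with $c_a\in W_j$. Suppose first that $a\le p$. By (b) and condition 1, $I$ consists of exactly $r$ elements of $U_{c_a}$. All of them leave $U$, which lowers $\Phi$ by at least $rw_{p-1}$. By (a), none of them enters $D$. The members of $J$ are already in $D$, so they add at most $rw_p$. By (a), (c), and condition 2, all other indices add at most $vw_p+uz_p$. Therefore
$$\Phi_j-\Phi_{j+1}\ge rw_{p-1}-(r+v)w_p-uz_p=\tau .$$

If $a>p$, then $J$ consists of $r$ elements of $D_{c_a}$, and all of them leave $D$. The same count gives
$$\Phi_j-\Phi_{j+1}\ge rz_{p+1}-(r+u)z_p-vw_p=\tau .$$
This proves (11). ■

*Proof of Theorem II.2, part 1:* By Lemma II.3, $\delta_{k,k+T}\to0$. The sequence $\{\Gamma_k\}$ is bounded, and (10) gives $\limsup\Gamma_k\le\rho\limsup\Gamma_k$. Hence $\Gamma_k\to0$.

Let $x^*$ be optimal. The positive entries of $x^k-x^*$ are indexed by members of $D$, and the negative entries by members of $U$. The entries sum to zero, so
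$$f_k-f(x^*)\le(g^k)^T(x^k-x^*)\le\tfrac12\Gamma_k\|x^k-x^*\|_1 .\tag{12}$$
Thus $f_k\to f(x^*)$, and every limit point is optimal. ■

## III. Non-termination beyond the Threshold

This section proves part 2 of Theorem II.2. For $n=1$, the inequality $vS\ge r$ is equivalent to $uv\ge r^2$. A run of type $(r,\theta',u,v)$ also has type $(r,\theta,u,v)$ for all $\theta\le\theta'$. Part 2 therefore follows from Theorems III.1 and III.3 below.

**Theorem III.1** *If $uv\ge r^2$, there is a problem (1), with $Q$ the identity matrix, and a run of type $(r,1,u,v)$ that converges to the optimal solution while $\Gamma_k>1$ for all $k$.*

*Proof:* Take $C=1/2$ and $h=r+r\max(r,v)$ examples in each class. In terms of $d_i=C-\alpha_i$, the objective is $\frac12\sum_i(d_i^2+d_i)$ plus a constant. The equality constraint says that the $d_i$ have the same total $\sigma$ in both classes. The optimal solution is $d=0$, and
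$$g_i=-y_i(1/2+d_i).$$

Call $i$ *active* if $d_i>0$. Consider points with $0<\sigma\le1/4$ at which the positive and negative classes have $N_+\ge r$ and $N_-\ge r$ active indices, and the active $d_i$ are equal within each class. At such a point:

- active variables are free;
- inactive positive variables are at upper bounds, and inactive negative ones are at lower bounds;
- the active positive indices come first in $U$, and the active negative indices come first in $D$;
- $\Gamma>1$.

Suppose that $N_+\ge2r$. Select $r$ active positive indices, all active negative indices, and $u'\le u$ inactive negative indices. This working set has type $(r,1,u,v)$. The solution of the sub-problem sets the $r$ selected positive $d_i$ to zero and spreads the new total $\sigma(1-r/N_+)>0$ equally over the selected negative indices. Indeed, (5) holds with $b_k$ equal to the common gradient of the latter. The new point has the same form as the old one, with
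$$(N_+,N_-)\to(N_+-r,\ N_-+u').$$
Symmetrically, if $N_-\ge2r$, there is a step $(N_+,N_-)\to(N_++v',\ N_--r)$ for $v'\le v$.

Start from $(r+rv,\ r)$. Because $uv\ge r^2$, we can reach $(r,\ r+r^2)$ in $v$ steps of the first kind. Then $r$ steps of the second kind return to $(r+rv,\ r)$. Neither count exceeds $h$, and we repeat this cycle forever. Each step multiplies $\sigma$ by a factor in $(0,1-r/h]$, so $d\to0$. ■

When $u=v=r$, we can simply alternate between $(2r,r)$ and $(r,2r)$. Each working set then consists of the first $r$ elements of $U$ and of $D$, and $r$ further variables. For $r=1$, four examples and working sets of size three suffice. Thus the situation that motivated [10], convergence to the optimum without termination, does occur.

For $n\ge2$ we arrange the variables in $n+1$ bands, as in the proof of Lemma II.6. The next lemma says how often each kind of step should be taken.

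**Lemma III.2** *If $vS\ge r$, there are positive integers $p_1,\dots,p_n$ and $q_1,\dots,q_n$ such that, with $p_0=q_{n+1}=0$,*
$$rp_a\le(r+v)p_{a-1}+vq_a,\qquad rq_a\le(r+u)q_{a+1}+up_a,\qquad a=1,\dots,n.\tag{13}$$

*Proof:* As noted after Theorem II.2, $vS\ge r$ forces $u,v\ge1$. Put $\nu_a=\mu^{n+1-a}$ and
$$p_a=\frac v{r+v}\sum_{i=1}^a\nu_i,\qquad q_a=\frac u{r+u}\sum_{i=a}^n\nu_i .$$
Since $\nu_a/(r+u)=\nu_{a+1}/(r+v)$, the number $p_a+q_a-\nu_a$ does not depend on $a$. At $a=n$ it equals $(vS-r)/(r+v)\ge0$. Hence
$$(r+v)(p_a-p_{a-1})=v\nu_a\le v(p_a+q_a),$$
$$(r+u)(q_a-q_{a+1})=u\nu_a\le u(p_a+q_a).$$
These are the inequalities (13). Finally, multiply the positive rationals $p_a,q_a$ by a common denominator. ■

**Theorem III.3** *If $n\ge2$ and $vS\ge r$, there is a problem (1), with a positive definite kernel matrix, and an infinite run of type $(r,1/n,u,v)$ with $\inf_k\Gamma_k>0$.*

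*Proof:* We first prescribe the working sets and the iterates. We then construct an objective for which they form a run, and put the problem in the form (1).

*Step 1: variables and working sets.* A *round* is a fixed list of $L=\sum_a(p_a+q_a)$ steps. For each $a=1,\dots,n$, it contains $p_a$ steps of kind $a^+$ and $q_a$ steps of kind $a^-$.

All variables lie in $[0,1]$, and each belongs to one of the bands $0,\dots,n$. Each band has one variable called its *reservoir*. Every other variable is either *low*, with $d_i=x_i$, or *high*, with $d_i=1-x_i$. These variables are of two sorts.

- There are three *banks*, numbered modulo 3. For each $a=1,\dots,n$, every bank has $rp_a$ high variables in band $a-1$ and $rq_a$ low variables in band $a$.
- Each step in the list owns $r$ *spare* variables. They are low variables of band $a$ for a step of kind $a^+$, and high variables of band $a-1$ for a step of kind $a^-$.

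To *close* a variable is to set $d_i=0$, and to *open* it is to make it free. In round $t=0,1,\dots$, we close every variable of bank $t$ and open every variable of bank $t+2$, as follows.

- A step of kind $a^+$ closes $r$ high variables of band $a-1$, which form $I$. Its *pivot band* is $a$. There it opens at most $r+v$ high and at most $u$ low variables. The set $J$ consists of $r$ of these high variables, completed by the step's spares if there are fewer than $r$.
- A step of kind $a^-$ closes $r$ low variables of band $a$, which form $J$. Its pivot band is $a-1$. There it opens at most $r+u$ low and at most $v$ high variables. The set $I$ consists of $r$ of these low variables, completed by the step's spares if there are fewer than $r$.

The inequalities (13) say exactly that one round has enough capacity to open a whole bank. The working set of a step consists of the variables it closes or opens, its spares, and the reservoir of its pivot band.

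*Step 2: iterates.* Let $N$ be the number of variables, $\eta=1/(24NL)$, and $\sigma_0=1/6$. Initially, $d_i=0$ in bank 2, and $d_i=\frac32\eta\sigma_0$ for all other non-reservoirs. There are at least three reservoirs, so we can give them values in $[1/3,2/3]$ for which $\Sigma=e^Tx^0$ is a positive integer.

At step $k$, obtain $\sigma_{k+1}$ by subtracting from $\sigma_k$ the $d_i$ of the $r$ variables being closed. Set those $d_i$ to zero. Set $d_i=\eta\sigma_{k+1}$ for the step's spares and for the variables being opened. Adjust the reservoir of the pivot band so that $e^Tx$ is unchanged.

We claim that $\sigma_k>0$, that every nonzero $d_i$ at $x^k$ satisfies
$$\eta\sigma_k\le d_i\le2\eta\sigma_k,\tag{14}$$
and that
$$(1-2r\eta)\sigma_k\le\sigma_{k+1}\le(1-\eta)\sigma_k .\tag{15}$$
Clearly (14) implies (15). By the schedule, a nonzero $d_i$ at $x^k$ lies in $[\eta\sigma_j,\frac32\eta\sigma_j]$ for some $j$ with $k-3L\le j\le k$. Applying (15) to the earlier steps gives
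$$\sigma_j\ge\sigma_k\ge(1-6rL\eta)\sigma_j\ge\tfrac34\sigma_j .$$
So (14) follows by induction.

A member of $I\cup J$ with $d_i\ne0$ at $x^k$ either has its initial value or was last assigned before step $k-1$. By (15), it satisfies the stronger bound
$$d_i\ge(1+\eta)\eta\sigma_k .\tag{16}$$

Let $X_a(x)$ be the sum of the variables in band $a$. A step of kind $a^\pm$ transfers the amount $\sigma_k-\sigma_{k+1}$ from band $a$ to band $a-1$. Since $\sigma_k\to0$, each $X_a(x^k)$ has a limit $\bar X_a$, and $|X_a(x^k)-\bar X_a|\le\sigma_k$. Moreover, the affine function
$$\sigma(x)=\sum_{a=0}^n a\,(X_a(x)-\bar X_a)$$
satisfies $\sigma(x^k)=\sigma_k$.

A reservoir differs from its initial value by at most $\sigma_0+2N\eta\sigma_0<1/3$. Thus all iterates are feasible, and reservoirs and spares are always free. In particular, condition 2 of Definition II.1 holds by the counts in Step 1, whatever the gradient is.

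*Step 3: objective.* Let $\kappa_i=\eta/8$ in bands $0$ and $n$, and $\kappa_i=1$ in the other bands. With the sum over $i$ taken over non-reservoirs, define
$$f(x)=\sigma(x)+\frac12\sum_i\kappa_i\big(d_i-\eta\sigma(x)\big)^2+\frac{\eta^2}{16}\sum_{a=0}^n\big(X_a(x)-\bar X_a\big)^2 .$$
This is a convex quadratic. A null direction of its Hessian fixes all $X_a$, hence $\sigma$, hence all $d_i$, and hence the reservoirs. So the Hessian is positive definite.

For $i$ in band $a$,
$$g_i=a\lambda+\frac{\eta^2}{8}(X_a-\bar X_a)+s_i,\qquad\lambda=1-\eta\sum_j\kappa_j(d_j-\eta\sigma).$$
Here $s_i=\kappa_i(d_i-\eta\sigma)$ for low variables, $s_i=-\kappa_i(d_i-\eta\sigma)$ for high variables, and $s_i=0$ for reservoirs.

Consider the point $x^k$, and put $\zeta=\eta^2\sigma_k$. By (14), $|d_i-\eta\sigma_k|\le\eta\sigma_k$ for every non-reservoir. Hence $\lambda\ge1/2$, and $|g_i-a\lambda|<1/8$ in every band. In bands $0$ and $n$ we even have $|g_i-a\lambda|\le\zeta/4$. Gradients therefore increase from band to band, and
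$$\Gamma_k\le n\lambda+\zeta/2 .\tag{17}$$

At $x^{k+1}$, all members of $B_k$ in the pivot band have $s_i=0$, so they share one gradient value $b_k$. The variables just closed are at upper bounds in the band below, or at lower bounds in the band above. Thus (5) holds, and $x^{k+1}$ is the unique solution of the sub-problem.

At $x^k$, each $i\in I$ is a free high variable or a low variable with $d_i=0$. So $i\in U$, and (16) gives $s_i\le-\kappa_i\zeta$ in the first case, while the second case is immediate. Likewise, each $j\in J$ lies in $D$ and has $s_j\ge\kappa_j\zeta$. The sets $I$ and $J$ lie in bands $a-1$ and $a$. Since $n\ge2$, one of these two bands has $\kappa=1$. Therefore, by (17),
$$\min_{j\in J}g_j-\max_{i\in I}g_i\ge\lambda+\zeta-\zeta/4\ge\Gamma_k/n .$$
This is (4). The run has type $(r,1/n,u,v)$, and $\Gamma_k\ge1/2$ for all $k$.

*Step 4: SVM form.* Write $\nabla f(x)=Hx+c$. Take $C=1$, and give the $N$ variables the label $+1$. Append $\Sigma$ examples with label $-1$ and $\alpha_i=1$, so that $y^T\alpha=0$. These new variables have $x_i=-1$ and will never be selected. Let
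$$K=\xi\begin{pmatrix}H&-ce^T/\Sigma\\-ec^T/\Sigma&\gamma\,\mathrm{Id}\end{pmatrix},$$
where $\xi>0$, and $\gamma$ is so large that $K$ is positive definite.

The gradient $Kx-y$ equals $\xi g_i-1$ on the old variables and $1+O(\xi)$ on the new ones. The new variables are at lower bounds. For small $\xi$ they therefore come last in $U$ and do not belong to $D$. Hence the same working sets and iterates form a run of the same type for (1), with gaps at least $\xi/2$. ■

## IV. Extensions

We return to the case $vS<r$. For problem (1), Lemma II.6 also bounds the time needed to satisfy (3). Let $E_k$ be $f_k$ minus the optimal value, and let $R^2=\max_iK_{ii}$. With $T$ and $\rho$ as in (7), put
$$A=\frac{64l^2\,(2R^2T+E_0/C^2)}{1-\rho},\qquad P=2+2lCR^2+\frac{AlC}{2}.$$

**Theorem IV.1** *Let $vS<r$, and consider a run of type $(r,\theta,u,v)$ on (1), with any positive semidefinite kernel matrix.*

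1. *The criterion (3) holds at some $k\le2T\big\lceil\sqrt2P/((1-\rho)\epsilon)\big\rceil$. For a fixed type, $\alpha^0=0$, and $\epsilon\le1$, this bound is $O(l^5(1+CR^2)/\epsilon)$.*
2. *There are $c_0>0$ and $0<c_1<1$ such that $\Gamma_k\le c_0c_1^k$ for all $k$.*

*Proof:* We may assume that none of the iterates considered is optimal. For $d=x^{j+1}-x^j$, (6) gives
$$f_j-f_{j+1}=-(g^{j+1})^Td+\tfrac12d^TKd\ge\tfrac12d^TKd .$$
Also, $\|g^{j+1}-g^j\|_\infty=\|Kd\|_\infty\le R\sqrt{d^TKd}$. The Cauchy-Schwarz inequality and $E_k-E_{k+T}\le E_0$ now yield
$$\delta_{k,k+T}^2\le(2R^2T+E_0/C^2)(E_k-E_{k+T}).$$
Square (10), using $(\rho a+b)^2\le\rho a^2+b^2/(1-\rho)$. For $\Psi_k=\rho\Gamma_k^2+AE_k$, we obtain
$$\Psi_{k+T}+(1-\rho)\Gamma_{k+T}^2\le\Psi_k .\tag{18}$$

We have $\Gamma_k\le2\|g^k\|_\infty\le2+2lCR^2$, and (12) gives $E_k\le lC\Gamma_k/2$. Hence $\Psi_k\le P\Gamma_k\le P^2$. The numbers $a_j=(1-\rho)\Psi_{jT}/P^2$ thus lie in $(0,1]$, and (18) gives $a_j+a_j^2\le a_{j-1}$. It follows that
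$$\frac1{a_j}-\frac1{a_{j-1}}\ge\frac1{1+a_j}\ge\frac12,$$
so $a_j\le2/j$. Summing (18) gives
$$j(1-\rho)\min_{j<i\le2j}\Gamma_{iT}^2\le\Psi_{jT}\le\frac{2P^2}{(1-\rho)j}.$$
This proves the bound in part 1. The order estimate follows from $T=O(l)$ and from $E_0\le lC$ when $\alpha^0=0$.

For part 2, fix an optimal $x^*$. For feasible $x$,
$$f(x)-f(x^*)=\nabla f(x^*)^T(x-x^*)+\tfrac12\|K^{1/2}(x-x^*)\|_2^2,$$
and both terms are nonnegative. So the optimal set is the polyhedron of feasible points with $\nabla f(x^*)^T(x-x^*)=0$ and $K^{1/2}(x-x^*)=0$.

By Hoffman's theorem [5], the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation of the system. The 1-norm distance from $x^k$ to the optimal set is therefore $O(E_k+\sqrt{E_k})$. As $E_k\le E_0$, it is at most $2\sqrt{\gamma E_k}$ for some constant $\gamma$.

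Applying (12) to a nearest optimal point gives $E_k\le\gamma\Gamma_k^2$. Hence $\Psi_k\le(1+A\gamma)\Gamma_k^2$, and (18) implies
$$\Big(1+\frac{1-\rho}{1+A\gamma}\Big)\Psi_{k+T}\le\Psi_k,\qquad\Gamma_{k+T}^2\le\frac{\Psi_k}{1-\rho}.$$
Part 2 follows. ■

The justification of shrinking in [10, Theorem II.3] also extends to the whole region $vS<r$, without convergence of the iterates.

**Theorem IV.2** *Under the assumptions of Theorem II.2, part 1, let $x^*$ be any optimal solution of (2). Let $b$ be a multiplier for it, so that (5) holds for all $i$ with $x^*,\nabla f(x^*),b$ in place of $x^{k+1},g^{k+1},b_k$. If $\nabla f(x^*)_i\ne b$, then $x_i^k=x_i^*$ for all large $k$.*

*Proof:* Any optimal $x$ satisfies $f(x)=f(x^*)$ and $\nabla f(x^*)^T(x-x^*)=0$. As in Lemma II.3, this implies $\nabla f(x)=\nabla f(x^*)$. All limit points are optimal, so $g^k\to\nabla f(x^*)$.

Let $F=\{j:\nabla f(x^*)_j>b\}$. On $F$, the point $x^*$ is at lower bounds. If $x_j^k\ne x_j^*$ for some $j\in F$, then $j\in D$. The equality constraint then gives an $i\notin F$ with $x_i^k<x_i^*$, so $i\in U$. Hence
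$$\Gamma_k\ge g_j^k-g_i^k\ge\min_{t\in F}\nabla f(x^*)_t-b-o(1).$$
Since $\Gamma_k\to0$, this happens only finitely often. Indices with gradient below $b$ are symmetric. ■

Finally, suppose that the variables are partitioned into $s$ groups, each with its own sum constraint, as in [10, Section III]. Let $\Gamma^{(p)}$ be the gap computed within group $p$, and let $\Gamma=\max_p\Gamma^{(p)}$.

**Theorem IV.3** *Let $vS<r$. Assume that every working set meets a group with the largest gap. Assume also that its intersection with each group of positive gap is either empty or of type $(r,\theta,u,v)$ for that group. Then every infinite run satisfies $\Gamma_k\to0$.*

*Proof:* Formulas (5) and (6) hold with one multiplier per group. So Lemma II.3 is unchanged, and Lemma II.4 holds within each group.

Apply the proof of Lemma II.6 to a single group. Iterations that miss the group leave $\Phi$ unchanged, and the others satisfy (11). Thus (9) holds for each $\Gamma^{(p)}$, and hence for $\Gamma$. Also, (10) holds for $\Gamma^{(p)}$ whenever at least $T$ of the iterations $k,\dots,k'-1$ meet group $p$.

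Among the iterations $k,\dots,k+sT$, there are $T+1$ that meet the same group $p$ while it has the largest gap. Let $j$ be the last of them. As $k\to\infty$,
$$\Gamma_{k+sT}\le\Gamma_j+o(1)=\Gamma_j^{(p)}+o(1)\le\rho\Gamma_k+o(1).$$
Therefore $\limsup\Gamma_k=0$. ■

This theorem applies to $\nu$-SVM [14], which has two groups. It also applies to the multi-class method of Crammer and Singer [2], after adding the inactive lower bounds used in [10]. That method selects a whole group, which has type $(1,1,0,0)$, so its gap tends to zero for every positive semidefinite kernel.

## V. Conclusions and Discussions

For the selections of Definition II.1, the question raised in [10] has an exact answer. If $vS<r$, the usual stopping criterion is valid for every continuously differentiable convex objective, and on SVM problems the gap decreases linearly. If $vS\ge r$, even a positive definite kernel does not ensure termination. The threshold expresses a balance: the violating variables in a working set are driven to their bounds, while variables admitted out of order can leave their bounds and take their place.

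Three limitations should be kept in mind. First, as in [10], sub-problems are solved exactly. Second, necessity concerns the whole class of selections of a given type, so a particular rule beyond the threshold may still terminate because of additional structure. Third, we do not claim that the power of $l$ in Theorem IV.1 is the best possible.
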